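# The Cost of Complex Outliers in ADMM-Preconditioned Solution of Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider GMRES, preconditioned by the alternating direction method of multipliers (ADMM), on a $\kappa$-conditioned linear saddle-point problem. The iteration matrix has at most $q$ pairs of non-real eigenvalues, where $q$ is the smaller of the rank and corank of one constraint block. For $\kappa\ge2$, $\epsilon\le10^{-3}$, and every $q$ and penalty parameter, we prove that the worst-case iteration count is, up to absolute constants,
$$\min\Big\{\sqrt\kappa\log\epsilon^{-1},\ \ \sqrt\gamma\log\epsilon^{-1}+\kappa^{1/4}\sqrt{q\log\epsilon^{-1}}\Big\}.$$
Here $\gamma/\sqrt\kappa\ge1$ is the factor by which the penalty is mistuned. In particular, $q$ pairs of outliers can cost far more than $2q$ iterations. When the outliers dominate, we also find the exact asymptotic exponent of the residual. No normality assumption is used. Accuracy is measured by a reduced residual. It equals the KKT residual on our examples, and in general bounds it up to two start-up iterations and a problem-dependent factor.

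## 1. Introduction

We study the iterative solution of
$$\begin{bmatrix}D&0&A^T\\0&0&B^T\\A&B&0\end{bmatrix}\begin{bmatrix}x\\z\\y\end{bmatrix}=\begin{bmatrix}r_x\\r_z\\r_y\end{bmatrix}\qquad\Leftrightarrow\qquad Mu=r,\tag{1}$$
where $D$ is symmetric positive definite, $A\in\mathbb R^{n_y\times n_x}$ has full row rank, and $B\in\mathbb R^{n_y\times n_z}$ has full column rank. One ADMM sweep with penalty $\beta>0$ is a preconditioner for (1), and GMRES with this preconditioner is called ADMM-GMRES. Let $\tilde D=(AD^{-1}A^T)^{-1}$ have its spectrum in $[m,\ell]$, and put
$$\kappa=\ell/m,\qquad\gamma=\max\{\beta/m,\ \ell/\beta\}.$$
The *tuned* penalty $\beta=\sqrt{m\ell}$ gives the smallest value $\gamma=\sqrt\kappa$.

Zhang and White [1] showed that ADMM-GMRES tolerates a mistuned penalty. They bounded the number of iterations per digit by $O(\sqrt\kappa)$ for $\beta\notin[m,\ell]$, and by $O(\kappa^{2/3})$ for $\beta\in[m,\ell]$ under a normality assumption. Their experiments suggested $O(\sqrt\kappa)$ throughout. At the tuned penalty they observed a count of order $\kappa^{1/4}$, but also constructed a problem that needs order $\sqrt\kappa$ [2].

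These gaps come from the non-real eigenvalues of the iteration matrix. There are at most $2\min\{n_z,n_y-n_z\}$ of them [1, Prop. 14], a fact that does not enter the iteration bounds of [1]. GMRES can annihilate an eigenvalue in one step, so one might expect the $\kappa^{1/4}$ count to survive until there are about $\kappa^{1/4}$ outliers. We show that it fails much earlier.

### 1.1. Main results

Consider all problems with $\min\{n_z,n_y-n_z\}\le q$, and write $L=\log\epsilon^{-1}$. Our first result (Theorem 3) constructs hard problems in this class. Our second (Theorem 4) shows that, up to absolute constants, none is harder. For $\kappa\ge2$, $\epsilon\le10^{-3}$ and $\beta\in[m,\ell]$, the reduced residual of Section 2 has three regimes.

| Size of $q$ | Worst-case iterations |
|---|---|
| $q\le(\gamma/\sqrt\kappa)L$ | $\Theta(\sqrt\gamma\,L)$ |
| $(\gamma/\sqrt\kappa)L\le q\le\sqrt\kappa\,L$ | $\Theta(\kappa^{1/4}\sqrt{qL})$ |
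| $q\ge\sqrt\kappa\,L$ | $\Theta(\sqrt\kappa\,L)$ |

For $\beta\notin[m,\ell]$ the count is $\Theta(\sqrt\kappa\,L)$ for every $q$.

At the tuned penalty and fixed accuracy, $q=\kappa^\alpha$ pairs with $0\le\alpha\le1/2$ therefore cost order $\kappa^{1/4+\alpha/2}$ iterations. The table also gives the extent of parameter insensitivity. The worst case stays within a constant factor of its tuned value while the mistuning factor is $O(1+q/L)$. It then grows like the square root of that factor until it reaches $\sqrt\kappa\,L$.

Our third result (Theorem 6) identifies the constant when the outliers dominate. Under the asymptotic conditions stated there, the worst residual after $k\ge2q$ iterations is
$$\exp\left(-\frac{(2+o(1))\,k}{\sqrt\kappa\,\sin(\pi q/k)}\right).$$
As $L\to\infty$ well inside the middle regime, this gives $(1+o(1))\sqrt{\pi/2}\,\kappa^{1/4}\sqrt{qL}$ iterations. Even the leading constant is independent of $\beta$.

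### 1.2. Related ideas

The closest work is [1, 2]. The hard problem in [2] uses the tuned penalty and places the whole spectrum on a circle. The $\kappa^{1/4}$ bound in [2] assumes near-normality, and that the outliers are better conditioned than the real eigenvalues. We assume only a bound on the block dimensions. The cap $\sqrt\kappa\,L$ is a short step in our argument; the subject of this paper is the dependence on $q$.

The count of non-real eigenvalues is from Benzi and Simoncini [3]. Outliers are classically charged one iteration each, at the price of a location-dependent prefactor [4]. Our examples show that this prefactor can dominate the cost. Potential theory is a standard tool for Krylov methods [5], including their superlinear convergence [6].

Low-rank structure has been used in other ways. Beckermann and Reichel [7] derive short recurrences when the skew-symmetric part has low rank. Nevanlinna [8] handles low-rank perturbations by treating the resolvent as a meromorphic function, a viewpoint we share. Nguyen-Cung and Nguyen [9] prove Kreiss bounds for powers of $J$-selfadjoint matrices in terms of the inertia of $J$. Our Lemma 9 rests on the classical definitizing polynomial of indefinite linear algebra [10, 11].

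### 1.3. Definitions and notation

Norms are Euclidean or spectral, and $\operatorname{cond}$ is the ratio of the extreme singular values. The set $\mathcal P_k$ consists of the real polynomials of degree at most $k$ with $p(1)=1$. Square roots are principal unless stated otherwise. Arithmetic is exact, and the cases $n_z=0$ and $n_z=n_y$ are allowed. We write
$$\mu=\frac1\gamma,\qquad\nu=\frac\gamma\kappa,\qquad a=\frac{1-\mu}{1+\mu},\qquad b=\frac{1-\nu}{1+\nu},$$
so that $\mu\le\kappa^{-1/2}\le\nu$, $\mu\nu=1/\kappa$, and $|b|\le a<1$.

## 2. Reduction of ADMM-GMRES to an Inner Iteration

### 2.1. The inner iteration matrix

Let $[Q\ P]$ be orthogonal, with $Q$ spanning the range of $B$. Following [1], define $K=JH$, where
$$J=\operatorname{diag}(I_{n_z},-I_{n_y-n_z}),\qquad H=[Q\ P]^T(\beta I-\tilde D)(\beta I+\tilde D)^{-1}[Q\ P].$$
If $\beta\ge\sqrt{m\ell}$, the condition $mI\preceq\tilde D\preceq\ell I$ is equivalent to $-bI\preceq H\preceq aI$. If $\beta\le\sqrt{m\ell}$, the same holds after replacing $(J,H)$ by $(-J,-H)$.

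**Definition 1.** A real matrix $K=JH$ is *admissible* if $H$ is symmetric with $-bI\preceq H\preceq aI$, and $J$ is diagonal with entries $\pm1$, one of the two signs occurring at most $q$ times. The *worst-case reduced residual* is
$$E_k=E_k(\kappa,\gamma,q)=\sup_{K\text{ admissible}}\ \sup_{\|v\|=1}\ \min_{p\in\mathcal P_k}\|p(K)v\|,$$
where $v$ is real and the dimension is unrestricted. Let $N(\epsilon)$ be the least $k$ with $E_k\le\epsilon$.

### 2.2. The KKT residual

The ADMM preconditioner of [1] is
$$P_{\rm AD}=\begin{bmatrix}D&-\beta A^TB&A^T\\0&0&B^T\\A&B&-\beta^{-1}I\end{bmatrix}.$$
Put $\mathcal R=I-MP_{\rm AD}^{-1}$. The residual $r^{(k)}=r-Mu^{(k)}$ of any Krylov acceleration of ADMM has the form $p(\mathcal R)r^{(0)}$ with $p\in\mathcal P_k$. Over these residuals, right-preconditioned GMRES minimizes $\|r^{(k)}\|$ and left-preconditioned GMRES minimizes $\|P_{\rm AD}^{-1}r^{(k)}\|$. Define the injective map
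$$\mathcal E[v_1;v_2]=[\beta A^TQv_1;\ 0;\ Pv_2].$$

**Proposition 2.**

(i) For a problem with $\min\{n_z,n_y-n_z\}\le q$, both versions of ADMM-GMRES satisfy
$$\|r^{(k+2)}\|\le c_0E_k\|r^{(0)}\|,\qquad c_0=\operatorname{cond}(P_{\rm AD})\operatorname{cond}(\mathcal E)\|\mathcal R^2\|.$$

(ii) For each admissible $K$ and unit $v$, there are such a problem and an initial point with $\|r^{(0)}\|=1$ for which the smallest attainable $\|r^{(k)}\|$ equals $\min_{p\in\mathcal P_k}\|p(K)v\|$.

*Proof.* We first derive a residual form of the block decomposition in [1, Lem. 2]. Let $v'=\frac12(I+K)v$ and $g=Qv_1'-Pv_2'$. The definition of $K$ gives
$$(\beta I+\tilde D)g=\beta Qv_1-\tilde DPv_2.$$
Define $u=[x;z;y]$ by $x=\beta D^{-1}A^T(Qv_1-g)$, $Bz=-Qv_1'$ and $y=-\beta Pv_2'$. Substitution shows that $P_{\rm AD}u=\mathcal Ev$ and $(P_{\rm AD}-M)u=\mathcal Ev'$. Hence
$$\mathcal R\mathcal E=\tfrac12\mathcal E(I+K).$$

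Every vector in the range of $\mathcal R=(P_{\rm AD}-M)P_{\rm AD}^{-1}$ has a zero middle block. If $P_{\rm AD}u$ has a zero middle block, then $B^Ty=0$, so $(P_{\rm AD}-M)u$ lies in the range of $\mathcal E$. Thus $\mathcal R^2r^{(0)}=\mathcal Ev$ for some $v$, and (i) follows.

For (ii), undo the sign normalization and order the positive entries of $J$ first. Take $\tilde D=\beta(I-H)(I+H)^{-1}$, $A=\beta^{-1}I$, $D=\beta^{-2}\tilde D$ and $B=[I;0]$. Then $\mathcal E$ is an isometry, and we choose $r=\mathcal Ev$ and $u^{(0)}=0$. ∎

## 3. Worst-Case Analysis for ADMM-GMRES

For integers $k\ge1$ and $q\ge0$, define the time scale
$$\tau_k=\min\Big\{\sqrt\kappa,\ \sqrt\gamma+\frac qk\sqrt\kappa\Big\}.$$

**Theorem 3 (Lower bound).** If $\kappa\ge2$, then for every $\beta$, $q$ and $k$,
$$E_k\ge\tfrac1{100}\exp(-16k/\tau_k).$$
The same bound holds for the relative KKT residual of every Krylov acceleration of ADMM on some problem with $n_y\le2k+2$.

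The hard problem depends on $k$ and $\beta$. It has $n_z\le q$ when $\beta<\sqrt{m\ell}$, and $n_y-n_z\le q$ when $\beta>\sqrt{m\ell}$. At the tuned penalty either choice is possible, and its matrix $K$ is normal.

**Theorem 4 (Upper bound).** For every $\kappa$, $\beta$, $q$ and $k$,
$$E_k\le12\exp\big(-k/(160\,\tau_k)\big).$$

**Corollary 5.** Let $\kappa\ge2$, $\epsilon\le10^{-3}$ and $L=\log\epsilon^{-1}$. With absolute constants,
$$N(\epsilon)=\Theta\Big(\min\big\{\sqrt\kappa\,L,\ \sqrt\gamma\,L+\kappa^{1/4}\sqrt{qL}\big\}\Big).$$

When the contribution of $\gamma$ is negligible, the gap between the constants can be closed.

**Theorem 6 (Exact exponent).** Put $\theta=\min\{\pi q/k,\pi/2\}$. Along any sequence of parameters with $\gamma=o(\kappa\sin^2\theta)$ and $k/(\sqrt\kappa\sin\theta)\to\infty$,
$$\log E_k=-(2+o(1))\frac{k}{\sqrt\kappa\,\sin\theta}.$$

**Corollary 7.** If $L\to\infty$, $\gamma L/\sqrt\kappa=o(q)$ and $q=o(\sqrt\kappa\,L)$, then
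$$N(\epsilon)=(1+o(1))\sqrt{\pi/2}\;\kappa^{1/4}\sqrt{qL}.$$

Section 4 gives two resolvent bounds, which replace the normality assumption of [1]. Section 5 treats the scalar approximation problems. Section 6 proves the theorems.

## 4. Resolvent of the Iteration Matrix

Fix an admissible $K$ and let $S=(I-K)(I+K)^{-1}$. Then $S^T=JSJ$, and the eigenvalues of $S$ lie in the open right half-plane. The function
$$\sigma(s)=\sqrt{s+\mu}\,\sqrt{s+\nu}$$
maps $\Omega=\{\operatorname{Re}s>-\frac{\mu+\nu}2\}\setminus(-\infty,-\mu]$ conformally onto the right half-plane. Its inverse is
$$s(\sigma)=-\tfrac{\mu+\nu}2+\sqrt{\sigma^2+\big(\tfrac{\nu-\mu}2\big)^2}.\tag{2}$$
The first bound uses the spectral bounds on $H$. The second uses the inertia of $J$.

**Lemma 8.** For $s\in\Omega$ and $\sigma=\sigma(s)$,
$$\|(sI+S)^{-1}\|\le\frac{|\sigma|}{|s+\mu|\operatorname{Re}\sigma}.$$

**Lemma 9.** There are $n\le q$ points $\zeta_j$ in the open right half-plane such that
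$$\mathcal B(z)=\prod_{j=1}^n\frac{(\zeta_j-z)(\bar\zeta_j-z)}{(\zeta_j+z)(\bar\zeta_j+z)}$$
satisfies
$$|\mathcal B(-s)|\,\|(sI+S)^{-1}\|\le\frac1{|\operatorname{Im}s|}+\frac2{|\operatorname{Re}s|}$$
whenever $\operatorname{Re}s<0$, $\operatorname{Im}s\ne0$, and the inverse exists.

### 4.1. Proof of Lemma 8

Let $\Pi_\pm=(I\pm J)/2$ and $S_0=S-\mu\Pi_+-\nu\Pi_-$. We claim that $\operatorname{Re}x^*S_0x\ge0$ for all $x$. The symmetric part of $S_0$ commutes with $J$, so it suffices to treat $x=\Pi_\pm x$. Writing $x=(I+K)w$, we have
$$\operatorname{Re}x^*Sx=w^*(I-H^2)w,\qquad x=\Pi_\pm(I\pm H)w.$$
The bounds on $H$ give $I-H^2\succeq\mu(I+H)^2$ and $I-H^2\succeq\nu(I-H)^2$, which proves the claim.

Now set $\alpha=\frac12(\arg(s+\nu)-\arg(s+\mu))$, so that $|\alpha|<\pi/2$. The matrix $U=(\cos\alpha)I+i(\sin\alpha)J$ is unitary. Since $JS_0$ is symmetric,
$$\operatorname{Re}x^*US_0x=\cos\alpha\,\operatorname{Re}x^*S_0x\ge0.$$
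Both $e^{i\alpha}(s+\mu)$ and $e^{-i\alpha}(s+\nu)$ have argument $\arg\sigma$, and $|s+\nu|\ge|s+\mu|$ on $\Omega$. Therefore
$$\operatorname{Re}x^*U(sI+S)x\ge|s+\mu|\cos(\arg\sigma)\|x\|^2.\qquad∎$$

### 4.2. Proof of Lemma 9

We use two classical results.

- Von Neumann's inequality for the contraction $K$ gives $\|f(S)\|\le\sup_{\operatorname{Re}z>0}|f(z)|$ for rational $f$.
- Pontryagin's theorem [10] says that if $JS$ is Hermitian and $J$ has $n$ negative entries, then $S$ has a complex invariant subspace $\mathcal N$ of dimension $n$ on which $x^*Jx\le0$.

Replacing $J$ by $-J$ in this proof if necessary, we have $n\le q$. Let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $S$ on $\mathcal N$, and put
$$f(z)=\prod_j\frac{\zeta_j-z}{\zeta_j+z},\qquad g(z)=\prod_j\frac{\bar\zeta_j-z}{\bar\zeta_j+z}.$$
The matrix $f(S)$ annihilates $\mathcal N$, and $g(S)^*J=Jf(S)$. So every $w$ in the range of $g(S)$ is $J$-orthogonal to $\mathcal N$. Such a vector has $w^*Jw\ge0$, since otherwise $\mathcal N+\mathbb Cw$ would be a nonpositive subspace of dimension $n+1$. Hence
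$$G:=J\mathcal B(S)=g(S)^*Jg(S)\succeq0.$$
Moreover $\|G\|\le1$, because $|\mathcal B|\le1$ on the right half-plane.

The matrix $GS$ is Hermitian. For $x=(sI+S)y$ it follows that $\operatorname{Im}y^*Gx=(\operatorname{Im}s)\,y^*Gy$. The Cauchy–Schwarz inequality gives $\|G^{1/2}y\|\le\|x\|/|\operatorname{Im}s|$, and thus
$$\|\mathcal B(S)(sI+S)^{-1}\|\le1/|\operatorname{Im}s|.$$
Finally, $(\mathcal B(z)-\mathcal B(-s))/(z+s)$ is analytic on the right half-plane, and is bounded there by $2/|\operatorname{Re}s|$ by the maximum principle. Apply von Neumann's inequality to this function and subtract. ∎

## 5. The Scalar Approximation Problems

### 5.1. A real interval

**Lemma 10.** If $\kappa\ge2$ and $p\in\mathcal P_k$, then
$$\max_{[-b,a]}|p|\ge\exp\big(-4k/\sqrt{\min\{\gamma,\kappa\}}\big).$$

*Proof.* By Chebyshev's theorem the minimax value is $1/\cosh(k\alpha)$, where $\cosh\alpha=1+2/(\kappa_I-1)$ and $\kappa_I=(1+b)/(1-a)$. We have $\alpha\le2/\sqrt{\kappa_I-1}$ and
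$$\kappa_I-1=\frac{\gamma(\kappa-1)}{\gamma+\kappa}\ge\frac{\min\{\gamma,\kappa\}}4.\qquad∎$$

### 5.2. An interval with $q$ pairs of outliers

For $0<\theta<\pi/2$, define
$$X=X(\theta)=\tfrac12\sin\theta\tan\theta,\qquad\text{so that}\qquad\sqrt{1+X^2}\pm X=(\cos\theta)^{\mp1}.\tag{3}$$
We place the outliers on a circular arc that crosses the interval near its right end. The arc is chosen to carry at most a fraction $2q/k$ of the equilibrium measure. A polynomial of degree $k$ then gains little from the gaps between the outliers.

**Lemma 11.** Suppose that $\nu\le1/4$, $0<\theta<\pi/2$, $\theta\le\pi q/k$, and
$$\delta:=\frac{1+4\nu}{\sqrt\kappa\sin\theta}<1.$$
There is a set $\Sigma$, consisting of $[-b,a]$ and at most $q$ conjugate pairs of modulus at most $\sqrt{ab}$, such that every $p\in\mathcal P_k$ satisfies
$$\max_\Sigma|p|\ge\frac1{24+546\,k\delta}\left(\frac{1-\delta}{1+\delta}\right)^k.$$

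*Proof.* **Step 1: coordinates.** Put $c=\sqrt{ab}\in[b,a]$ and $t=(\lambda-c)/(\lambda+b)$. The imaginary $t$-axis corresponds to the circle with diameter $[-b,c]$, which lies in $|\lambda|\le c$. The interval $(-b,a]$ becomes $(-\infty,h]$, and the points $\lambda=1,\infty$ become $t=t_*,1$, where
$$0\le h=\frac{a-c}{a+b}<t_*=\frac{1-c}{1+b}\le\nu.$$
We have $c^2=(1-e)/(1+e)$ with $e=(\mu+\nu)/(1+\mu\nu)$, so $c\ge1-\mu-\nu$. Also $1+a\le2-2\mu+2\mu^2$. Consequently
$$t_*+h\le\frac{1+a-2c}{2b}\le\frac{\nu(1+\nu)^2}{1-\nu},\qquad t_*-h=\frac{(1-a)(b+c)}{(1+b)(a+b)}\le\mu(1+\nu).$$
For $\nu\le1/4$ these imply
$$\frac{t_*^2-h^2}{1-h}\le\frac{(1+\nu)^3}{(1-\nu)^2\kappa}\le\frac{(1+4\nu)^2}\kappa.\tag{4}$$

**Step 2: the outliers.** Let $T=(-\infty,h]\cup[-iX,iX]$ and $Y=\sqrt{h^2+X^2}$. The function
$$Z(t)=\Big(\sqrt{t^2+X^2}-Y\Big)^{1/2}$$
maps $\mathbb C\setminus T$ conformally onto the right half-plane. Here the inner root is cut along $[-iX,iX]$ and is asymptotic to $t$. By (3) and $Y\le X+h$,
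$$Z(1)^2=\frac{1-h^2}{\sqrt{1+X^2}+Y}\ge(1-h)\cos\theta.$$
Together with (4), this gives
$$\frac{Z(t_*)}{Z(1)}\le\frac{\sqrt{t_*^2-h^2}}{\sqrt{2X}\,Z(1)}\le\delta.\tag{5}$$
The Green function $g_T$ of $\mathbb C\setminus T$ with pole at $1$ therefore satisfies $g_T(t_*)\le\log\frac{1+\delta}{1-\delta}$.

Define a measure $\omega$ on $(0,X]$ by letting $\omega((0,y])$ be $k$ times the harmonic measure of $(0,iy]$ in $\mathbb C\setminus T$, seen from $1$. Both sides of the segment are counted, and $\omega$ has no atoms. When $h=0$ its total mass is
$$\frac k\pi\arctan\frac{\sqrt{2X}}{Z(1)}=\frac{k\theta}\pi.$$
Increasing $h$ shrinks the domain, so the mass is always at most $q$.

Each side of $(0,iy]$ is mapped by $Z$ to a segment of length at most $(X-\sqrt{X^2-y^2})^{1/2}\le y/\sqrt X$. The Poisson kernel at $Z(1)$ is at most $1/(\pi Z(1))$, so
$$\omega((0,y])\le\frac{2ky}{\pi Z(1)\sqrt X}.\tag{6}$$
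Let $n\le q$ be the integer part of the total mass, and define $y_1<\dots<y_n$ by $\omega((0,y_j])=j$. The outliers in $\Sigma$ are the points with $t=\pm iy_j$.

**Step 3: comparison of sums with integrals.** The variable $w=\sqrt{t-h}$ maps $\mathbb C\setminus(-\infty,h]$ onto the right half-plane. The Green function of this slit plane is $g(t,t')=\log|(w+\bar w')/(w-w')|$. Write
$$G(t,y)=g(t,iy)+g(t,-iy).$$
The balayage identity relating the Green functions of two nested domains [13] reads
$$k\,g(t,1)=k\,g_T(t)+\int G(t,y)\,d\omega(y),\qquad t\notin(-\infty,h],\tag{7}$$
with $g_T=0$ on $T$.

Write $\sqrt{iy-h}=\xi+i\eta$ for $y>0$. Then $\eta^2-\xi^2=h$, and $\xi$ increases with $y$. Two such points $w,w'$ have $\eta^2-\eta'^2=\xi^2-\xi'^2$, and expanding gives
$$|w\pm w'|^2\,|w\pm\bar w'|^2=2(\xi\pm\xi')^2\big(|w|^2+|w'|^2\big).$$
Hence $G(iy,y')=\log|(\xi+\xi')/(\xi-\xi')|$. This is positive, and decreases as $y'$ moves away from $y$ in either direction.

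For $l\ne j$, compare $y_l$ with the adjacent cell of unit $\omega$-mass on the side facing $y_j$. These cells are disjoint, so (7) gives
$$\sum_{l\ne j}G(iy_j,y_l)\le\int G(iy_j,y)\,d\omega(y)=k\,g(iy_j,1).\tag{8}$$

Next let $w_*=\sqrt{t_*-h}$. The function
$$G(t_*,y)=2\operatorname{artanh}\frac{2\xi w_*}{w_*^2+h+2\xi^2}$$
is unimodal in $y$, and is at most $2\operatorname{artanh}(1/\sqrt2)<\log6$. The distribution function of $\omega$ exceeds the counting function of the $y_j$ by an amount in $[0,1)$. Integration by parts therefore yields
$$\sum_jG(t_*,y_j)\ge\int G(t_*,y)\,d\omega(y)-\log6.\tag{9}$$

**Step 4: a residue identity.** Put $w_j=\sqrt{iy_j-h}=\xi_j+i\eta_j$ and $w_\infty=\sqrt{1-h}$. Define
$$\Psi(w)=\left(\frac{w_\infty-w}{w_\infty+w}\right)^k\prod_{j=1}^n\frac{(w+w_j)(w+\bar w_j)}{(w-w_j)(w-\bar w_j)},\qquad\chi(w)=\frac1{w-w_*}\left(\frac{2w_*}{w+w_*}\right)^4.$$
On the imaginary axis $|\Psi|=1$. By (7) and (9),
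$$|\Psi(w_*)|\ge\frac16\left(\frac{1-\delta}{1+\delta}\right)^k.\tag{10}$$
By (8), the residues of $\Psi$ at $w_j$ and $\bar w_j$ have modulus at most $2|w_j|\xi_j/\eta_j\le2\sqrt2\,\eta_j$. We also have
$$|\chi(w_j)|\le\frac{16w_*^4}{\eta_j(w_*^2+y_j)^2},\qquad\frac1{2\pi}\int_{\mathbb R}|\chi(iy)|\,dy=\frac{32}{3\pi}<4.$$

Regard $p(\lambda)$ as a function of $w$. It is bounded at infinity, and its only possible pole in the right half-plane is at $w_\infty$, of order at most $k$. The factor $\Psi$ cancels that pole. The imaginary $w$-axis corresponds to $\lambda\in(-b,a]$. The residue theorem for $p\Psi\chi$ on the right half-plane, with $p(1)=1$, gives
$$|\Psi(w_*)|\le\Big(4+91\sum_j\frac{w_*^4}{(w_*^2+y_j)^2}\Big)\max_\Sigma|p|.$$
By (6), $y_j\ge j\pi Z(1)\sqrt X/(2k)$. Comparison with an integral bounds the sum by $2kw_*^2/(\pi Z(1)\sqrt X)$. This is at most $k\delta$, by (5) and $w_*^2\le\sqrt{t_*^2-h^2}$. Combining with (10) completes the proof. ∎

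### 5.3. A dual weight

The following weight will show that no other placement of the outliers is asymptotically worse:
$$\rho(x)=\frac{1-\sqrt{\max\{1-x^2,0\}}}{x^3},\qquad0<\rho(x)\le\min\{x^{-1},x^{-3}\}\quad(x>0).$$

**Lemma 12.** Let $V(z)=\int_0^\infty\rho(x)\log\left|\frac{z+x}{z-x}\right|dx$. Then $V(\xi)\le\pi^2/4$ for $\xi>0$. With $X=X(\theta)$,
$$V\big(e^{i\pi/4}/\sqrt X\big)=\frac\pi4(\theta+\tan\theta-2X).$$

*Proof.* The function $\Gamma(z)=1/(1+\sqrt{1-z^2})$ is analytic in the upper half-plane, continuous up to its boundary, and $O(1/|z|)$ at infinity. Its real part on the real axis is $|x|\rho(|x|)$.

In the first quadrant let $W(z)=\int_0^\infty\rho(x)\log\frac{z+x}{z-x}\,dx$. The Schwarz integral formula gives
$$W'(z)=\frac1z\int_{\mathbb R}\frac{\operatorname{Re}\Gamma(x)}{x-z}\,dx=\frac{i\pi\Gamma(z)}z.$$
Since $W\to0$ at infinity along interior rays, integration gives
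$$W(z)=\frac\pi2\Big(\arcsin v+v\sqrt{1-v^2}-iv^2\Big),\qquad v=1/z.$$
The function $V=\operatorname{Re}W$ is continuous up to the positive real axis. There it equals $\pi\int_0^{\min\{v,1\}}\sqrt{1-x^2}\,dx\le\pi^2/4$.

Now take $v=\sqrt Xe^{-i\pi/4}$, so that $-iv^2=-X$. By (3),
$$\cos(2\operatorname{Re}\arcsin v)=|1-v^2|-|v|^2=\cos\theta,\qquad\operatorname{Re}\big(v\sqrt{1-v^2}\big)=\operatorname{Re}\sqrt{X^2-iX}=\tfrac12\tan\theta.$$
Substituting these values gives the stated formula. ∎

## 6. Proof of the Main Results

### 6.1. The hard problems

We turn a set of eigenvalues into an admissible matrix. The choice of starting vector follows the standard argument for normal matrices [12].

**Lemma 13.** Let $\kappa>1$. Let $\Sigma$ be $[-b,a]$, together with (if $b>0$) at most $q$ conjugate pairs of modulus at most $\sqrt{ab}$. There are an admissible $K=JH$ of order at most $2k+2$, with at most $q$ negative entries in $J$, and a unit vector $v$ such that
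$$\min_{p\in\mathcal P_k}\|p(K)v\|\ge\min_{p\in\mathcal P_k}\max_\Sigma|p|.$$

*Proof.* At a minimizer of the convex function $p\mapsto\max_\Sigma|p|^2$, zero lies in the convex hull of the gradients of the active terms. By Carathéodory's theorem, there are at most $k+1$ distinct points $\lambda_i\in\Sigma$ with $\operatorname{Im}\lambda_i\ge0$, and weights $\omega_i\ge0$ summing to one, such that
$$\min_{p\in\mathcal P_k}\sum_i\omega_i|p(\lambda_i)|^2=\min_{p\in\mathcal P_k}\max_\Sigma|p|^2.$$

To a real point $\lambda$ assign the scalars $J=1$, $H=\lambda$ and $e=1$. To a non-real point $\lambda$ assign $J=\operatorname{diag}(1,-1)$, $e=[1;1]/\sqrt2$, and
$$H=\frac{|\lambda|}{2\sqrt{ab}}\left((a-b)I+(a+b)\begin{bmatrix}\cos\alpha&\sin\alpha\\\sin\alpha&-\cos\alpha\end{bmatrix}\right),\qquad\cos\alpha=\frac{2\sqrt{ab}}{a+b}\cos(\arg\lambda),$$
with $\sin\alpha>0$.

The eigenvalues of this $H$ lie in $[-b,a]$. The block $K=JH$ has trace $2\operatorname{Re}\lambda$ and determinant $|\lambda|^2$. Thus, for real $p$,
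$$p(K)=\operatorname{Re}p(\lambda)\,I+\frac{\operatorname{Im}p(\lambda)}{\operatorname{Im}\lambda}\big(K-(\operatorname{Re}\lambda)I\big).$$
Put $f_\pm=\frac{|\lambda|}{2\sqrt{ab}}\big((a+b)\sin\alpha\pm(a-b)\big)$. The vector $(K-(\operatorname{Re}\lambda)I)e$ is orthogonal to $e$ and has norm $f_+$, while $(\operatorname{Im}\lambda)^2=f_+f_-\le f_+^2$. Hence $\|p(K)e\|\ge|p(\lambda)|$.

Take the direct sum of the blocks, and let $v$ have block components $\sqrt{\omega_i}\,e$. When $a=b$, every block is normal. ∎

*Proof of Theorem 3.* Let $\theta=\min\{1,q/k\}$, so that $\tau_k\le\sqrt\kappa(\sqrt\nu+\theta)$.

If $\theta<3\sqrt\nu$, then $\tau_k\le4\sqrt{\min\{\gamma,\kappa\}}$. Lemma 10 gives the required scalar bound with $\Sigma=[-b,a]$.

Otherwise $\nu\le\theta^2/9$ and $\tau_k\le\frac43\theta\sqrt\kappa$. In Lemma 11 we then have
$$\delta\le\frac2{\theta\sqrt\kappa}\le\min\Big\{\frac29,\ \frac8{3\tau_k}\Big\},$$
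where we used $\kappa^{-1/2}\le\nu$. Now $\frac{1-\delta}{1+\delta}\ge e^{-3\delta}$, and $24+546x\le100e^{3x}$ for $x\ge0$. So
$$\max_\Sigma|p|\ge\tfrac1{100}e^{-6k\delta}\ge\tfrac1{100}e^{-16k/\tau_k}.$$
In both cases, apply Lemma 13 and Proposition 2(ii). ∎

### 6.2. The matching upper bound

Fix an admissible $K$ and a unit $v$ with $e:=\min_{p\in\mathcal P_k}\|p(K)v\|>0$. Let $\hat v$ be the minimizing residual, normalized to unit length. Then $\hat v^Tv=e$, and $\hat v^T(I-K)K^jv=0$ for $0\le j<k$. Consider the rational function
$$\phi(s)=\hat v^TS(sI+S)^{-1}v.$$
Near $s=1$ it has the expansion
$$\phi(s)=\frac1{1+s}\sum_{j\ge0}\Big(\frac{1-s}{1+s}\Big)^j\,\hat v^T(I-K)K^jv.$$
So $\phi$ vanishes to order at least $k$ at $s=1$. It also satisfies $\phi(0)=e$ and $|\phi(s)|\le1+|s|\|(sI+S)^{-1}\|$.

Write $\sigma_0=\sigma(0)=\kappa^{-1/2}$ and $\sigma_1=\sigma(1)$. With the points $\zeta_j$ of Lemma 9, define
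$$\Delta(w)=\prod_{j=1}^n\frac{(\zeta_j+w^2)(\bar\zeta_j+w^2)}{(\sqrt{\zeta_j}+w)^2(\sqrt{\bar\zeta_j}+w)^2}.$$

**Lemma 14.** Let $0<\eta\le1/2$ and $0<\delta\le1/2$.

(i) With $C_\eta=(2+\eta^{-2})/\eta$, the function
$$F_\eta(\sigma)=\frac{\sigma_0\,\phi(s(\sigma))}{C_\eta\,\sigma}$$
is analytic for $\operatorname{Re}\sigma>0$, and $|F_\eta|\le1$ for $\operatorname{Re}\sigma\ge\eta\sigma_0$.

(ii) For $\operatorname{Re}w>\delta$,
$$|\phi(w^2)\Delta(w)|\le\frac{6|w|}\delta\left|\frac{1-w}{1+w-2\delta}\right|^k.$$

*Proof.* (i) Lemma 8 gives $|\phi|\le(2+\mu/|s+\mu|)\,|\sigma|/\operatorname{Re}\sigma$. If $|s+\mu|\le\mu$, then $|s+\nu|\le\nu$, so $\mu/|s+\mu|\le\sigma_0^2/|\sigma|^2\le\eta^{-2}$. Otherwise $\mu/|s+\mu|\le1$.

(ii) Let $\Phi(w)=\phi(w^2)\Delta(w)$. The function $\Delta(w)$ equals $\mathcal B(-w^2)$ times a Blaschke product for the half-plane $\operatorname{Re}w>0$. For $\pi/4<|\arg w|<\pi/2$, Lemma 9 therefore gives
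$$|\Phi(w)|\le1+\frac1{|\sin(2\arg w)|}+\frac2{|\cos(2\arg w)|}.$$
All poles of $\phi$ lie in $\operatorname{Re}s<0$, so this bound shows that $\Phi$ has no poles in $\operatorname{Re}w>0$. It is also finite at $0$ and $\infty$.

On the rays $\arg w=\pm3\pi/8$ the bound is below $6$. By the maximum principle, $|\Phi|\le6$ between them. Outside these rays the bound is at most $6/\cos(\arg w)$. Thus $|\Phi(w)|\le6|w|/\operatorname{Re}w$ on the whole right half-plane.

It follows that $\delta\Phi(w)/(6w)$ is bounded by one for $\operatorname{Re}w>\delta$. It has a zero of order at least $k$ at $w=1$, and the Schwarz lemma gives (ii). ∎

*Proof of Theorem 4.* Write $F=F_{1/2}$, so that $F(\sigma_0)=e/12$. We first show that
$$e\le12\exp(-k/\sqrt{6\kappa}).\tag{11}$$
If $\nu\le2$, then $\sigma_1\le\sqrt6$. The Schwarz lemma on $\operatorname{Re}\sigma>\sigma_0/2$ gives $F(\sigma_0)\le(1-\sigma_0/\sigma_1)^k$, which implies (11).

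If $\nu>2$, then $H\succeq I/3$. So $K$ is similar to the symmetric matrix $H^{1/2}JH^{1/2}$, by a transformation of condition number at most $\sqrt3$. Its squared eigenvalues lie in $[b^2,a^2]$, and $(1-b^2)/(1-a^2)\le4\kappa$. A Chebyshev polynomial in $K^2$ gives $e\le2\sqrt3\exp(-\lfloor k/2\rfloor/\sqrt\kappa)$, which again implies (11).

To bring in $q$, put $R=(\sqrt\nu+5q/k)^2$. We claim that
$$e\le12\exp\big(-k/(32\sqrt{\kappa R})\big).\tag{12}$$
For $R>1/5$ this follows from (11), so assume $R\le1/5$.

For $w>0$ and $\operatorname{Re}\zeta>0$ we have
$$|\zeta+w^2|\ge(|\zeta|+w^2)/\sqrt2\ge|\sqrt\zeta+w|^2/\sqrt8.$$
Hence $|\Delta(w)|\ge8^{-q}$. Lemma 14(ii), with $w=\sqrt s$ and $\delta=w/2$, gives
$$|\phi(s)|\le12\cdot8^qe^{-k\sqrt s}\le12\,e^{-k\sqrt R/2}\qquad(R\le s\le1).$$

It remains to carry this estimate to $s=0$. Use the coordinate $z=\sigma-\sigma_0/2$, and recall that $\sigma_0\le\nu\le R$. For $z\in[2R,4R]$, the inequalities $\sigma-\nu\le s(\sigma)\le\sigma$ give $s\in[R,1]$. So $|F|\le e^{-k\sqrt R/2}$ on that segment. The function
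$$U(z)=\frac1{2R}\int_{2R}^{4R}\log\left|\frac{x+z}{x-z}\right|dx$$
is continuous on the closed right half-plane and harmonic in its interior off the segment. It vanishes on the imaginary axis and at infinity. On the segment it is at most $\log4+1+\log2<4$.

By the maximum principle, $\log|F|\le-(k\sqrt R/8)\,U$. Since $U(\sigma_0/2)\ge\sigma_0/(4R)$, we obtain (12). Finally $\sqrt{\kappa R}=\sqrt\gamma+5\sqrt\kappa\,q/k$, so (11) and (12) prove the theorem. ∎

*Proof of Corollary 5.* For $\epsilon\le10^{-3}$, Theorem 3 shows that $E_k\le\epsilon$ requires $k/\tau_k\ge L/48$. Theorem 4 shows that $k/\tau_k\ge320L$ suffices. Solve these inequalities for $k$, using
$$\frac k{\tau_k}=\max\Big\{\frac k{\sqrt\kappa},\ \frac{k^2}{k\sqrt\gamma+q\sqrt\kappa}\Big\}.\qquad∎$$

### 6.3. The exact exponent

*Proof of Theorem 6.* Put $\Lambda=k/(\sqrt\kappa\sin\theta)$. The hypotheses give $\Lambda\to\infty$, $\sqrt\kappa\sin\theta\to\infty$, and $\sigma_0\le\nu=o(\sin^2\theta)$. In particular $k\to\infty$ and $\sigma_1\to1$.

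For the lower bound, apply Lemmas 11 and 13 with the angle $(1-1/k)\theta$. Then $\delta\to0$ and $k\delta\sim\Lambda$, so $\log E_k\ge-(2+o(1))\Lambda$.

For the upper bound, take any sequence of admissible matrices and unit vectors with $e>0$. Pass to a subsequence along which $\theta$ converges. Fix $\eta\in(0,1/2)$, and put $F=F_\eta$ and $d=(1-\eta)\sigma_0$. Apply the Poisson–Jensen inequality on $\operatorname{Re}\sigma>\eta\sigma_0$, keeping the zero of order $k$ at $\sigma_1$. Since $|F(\bar\sigma)|=|F(\sigma)|$, we get
$$\log\frac e{C_\eta}\le-(2+o(1))kd+\frac{2d}\pi\int_0^\infty\frac{\log|F(\eta\sigma_0+iy)|}{d^2+y^2}\,dy.\tag{13}$$
The integrand is nonpositive. If $\theta\to\pi/2$, we discard the integral, let $\eta\to0$, and are done.

Otherwise $\theta=\pi q/k$ eventually, and $X=X(\theta)$ is comparable to $\theta^2$. Thus $\nu=o(X)$ and $k\sqrt X=O(q)$. Moreover $q\sigma_0/X$ is comparable to $\Lambda$, so $q\to\infty$.

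Substitute $y=Xx^2$ in (13) and keep only $x\in I=[\eta,1/\eta]$. Since $\rho(x)\le x^{-3}$ and $d=o(X)$, the integral term is at most
$$(1-o(1))\frac{4d}{\pi X}\int_I\rho(x)\log|F(\eta\sigma_0+iXx^2)|\,dx.\tag{14}$$
Let $s_x=s(\eta\sigma_0+iXx^2)$ and $w_x=\sqrt{s_x}$. By (2), $s_x/X\to ix^2$ in $C^1(I)$. At these points $|F|\le|\phi|$. Lemma 14(ii), with $\delta=\sqrt{X/q}$, gives uniformly on $I$
$$\log|F|\le-k\log\left|\frac{1+\sqrt X\,xe^{i\pi/4}}{1-\sqrt X\,xe^{i\pi/4}}\right|-\log|\Delta(w_x)|+o(q).\tag{15}$$

We integrate the two terms against $\rho$. The first logarithm is $O(\sqrt X\,x)$ for all $x>0$, and the integral of $x\rho(x)$ outside $I$ is at most $2\eta$. By Lemma 12, the first term contributes
$$-\frac{\pi k}4(\theta+\tan\theta-2X)+O(\eta q).\tag{16}$$

For the second term, consider one factor of $\Delta$ and write $\zeta=\zeta_j/X$. If $w_x$ is replaced by $\sqrt X\,xe^{i\pi/4}$, this factor contributes
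$$\mathcal I(\zeta)=\int_I\rho(x)\sum_\pm\log\frac{|\sqrt\zeta+xe^{\pm i\pi/4}|^2}{|\zeta\pm ix^2|}\,dx.$$
The function $\mathcal I$ is harmonic for $\operatorname{Re}\zeta>0$, continuous up to the boundary, and vanishes at infinity. At $\zeta=\pm i\xi^2$ the sum equals $\log|(\xi+x)/(\xi-x)|\ge0$. Lemma 12 and the maximum principle therefore give $\mathcal I\le\pi^2/4$.

Undoing the replacement adds at most $o(1)$, uniformly in $\zeta$. Indeed, the numerators change by factors $1+o(1)$. Each denominator increases the logarithm by at most
$$\log\left(1+\frac{o(1)}{|\operatorname{Im}\zeta\pm\operatorname{Im}s_x/X|}\right).$$
Its integral over $I$ is uniformly $o(1)$, because the derivative of $\operatorname{Im}s_x/X$ is bounded below by a positive constant there.

There are at most $q$ factors, so the second term of (15) contributes at most $\pi^2q/4+o(q)$. Since $k\theta=\pi q$, this cancels the term $-\pi k\theta/4$ in (16). Using $\tan\theta/X=2/\sin\theta$, we find that (14) is at most
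$$-kd\Big(\frac2{\sin\theta}-2\Big)+(O(\eta)+o(1))\Lambda.$$
Inserting this into (13) gives $\log e\le-(2-O(\eta)-o(1))\Lambda$. Let $\eta\to0$. ∎

*Proof of Corollary 7.* Fix $c>0$ and take $k=\lceil c\sqrt{\pi/2}\,\kappa^{1/4}\sqrt{qL}\,\rceil$. Then $q/k\to0$, the hypotheses of Theorem 6 hold, and $\log E_k=-(c^2+o(1))L$. Since $E_k$ is nonincreasing in $k$, letting $c$ tend to $1$ from either side proves the claim. ∎
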